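\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust,sort]{cite}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\abs#1{\lvert#1\rvert}
\def\Abs#1{\bigl\lvert#1\bigr\rvert}
\let\eps=\varepsilon
\def\E{\operatorname{\mathbb{E}}}
\def\Var{\operatorname{Var}}
\def\val{\operatorname{val}}
\def\tr{\operatorname{tr}}
\def\Reals{{\mathbb{R}}}
\def\Complexes{{\mathbb{C}}}

\begin{document}

\title{On Hoeffding's bound and the saddle-point method in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Isaev and McKay extended Hoeffding's bound on $\E e^{Z-\E Z}$ to
complex~$Z$ in order to estimate high-dimensional integrals.  We bound
the logarithm of this expectation for a class of holomorphic functions
of a Gaussian vector.  The method shows that the saddle-point expansion
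of $\int e^{-nS}$ over the unit ball of $\Reals^d$ holds with
exponentially small relative error for $n\ge Cd$, provided the complex
phase $S$ is holomorphic and close to the standard quadratic form on the
complex ball.  We deduce that Daniels' approximation to the density of
a sum of $n\ge Cd$ independent copies of a log-concave vector has
relative error $O(d/n)$, which is best possible.  We also count
$\ell\times n$ partial Hadamard matrices asymptotically for
$n\ge C\ell^2\log\ell$.
\end{abstract}

\section{Introduction}\label{intro}

Isaev and McKay gave the following complex form of a bound of
Hoeffding~\cite{Hoeffding}.

\begin{lemma}[{\cite[Cor.~1.1]{IM1}}]\label{IM}
If $Z$ is a complex random variable and $\abs{Z-\E Z}\le\alpha$ almost
surely, then
\[
   \abs{\E e^{Z-\E Z}-1}\le e^{\alpha^2/2}-1.
\]
\end{lemma}

Their purpose, carried out in~\cite{IM2}, was to estimate the
oscillatory integrals of growing dimension that arise from Fourier
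inversion.  These reduce to $\E e^{f(X)}$ with $f$ complex and $X$ a
truncated Gaussian vector.  The difficulty is cancellation.
Lemma~\ref{IM} allows $\E e^Z=0$ once $\alpha^2\ge2\log2$, and in the
finer estimates of~\cite{IM2} the relative error is multiplied by
$e^{\frac12\Var\Im f(X)}$.  The problem of removing this factor is raised
in~\cite[Remark~3.5]{IM2}.  What is needed is a bound on the
\emph{logarithm} of $\E e^{f(X)}$.

Throughout, $X$ is a standard Gaussian vector in $\Reals^d$.  For
$z,w\in\Complexes^d$ we write $z\cdot w=\sum z_jw_j$ and
$\abs z^2=z\cdot\bar z$, and $\nabla$ is the holomorphic gradient.

\begin{thm}\label{global}
Let $K\subseteq\Reals^d$ be an open convex set containing~$0$, and let
$f$ be holomorphic on $\Omega=\Reals^d+iK$.  Suppose that
$\nabla f(z)\in\Omega$ and $\abs{\nabla f(z)}\le L$ for all $z\in\Omega$.
Then $\E e^{f(X)}\ne0$ and
\[
   \Abs{\log\E e^{f(X)-\E f(X)}}\le\tfrac12L^2,
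\]
where the logarithm is continued along the functions $sf$, $0\le s\le1$.
\end{thm}

There is no restriction on the size of $d$ or~$L$.  Linear functions
give equality, and we will see that the hypothesis $\Im\nabla f\in K$
cannot be relaxed to $\Im\nabla f\in(1+\eps)K$.  Applying Cauchy's
estimates to $\log\E e^{s(f(X)-\E f(X))}$, we obtain approximations of
every order by cumulants.

\begin{cor}\label{cumcor}
Suppose that $0<\lambda<1$ and, in addition, that $s\nabla f(z)\in\Omega$
for all $z\in\Omega$ and all complex $\abs s\le1/\lambda$.  Then, for
$m\ge1$,
\[
  \E e^{f(X)}=\exp\biggl(\,\sum_{j=1}^m\frac{\kappa_j(f(X))}{j!}+\delta\biggr),
  \qquad \abs\delta\le\frac{L^2\lambda^{m-1}}{2(1-\lambda)}.
\]
\end{cor}

In applications the integrand is usually well behaved only near a
saddle point.  Let
\begin{equation}\label{phase}
  S(z)=\tfrac12z\cdot z+R(z),\quad
  \text{where $R$ is holomorphic and $\abs{R(z)}\le\tfrac14\abs z^3$
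  for $\abs z<1$.}
\end{equation}
Any other constant in place of $\frac14$ is dealt with by shrinking the
ball and rescaling.  Put $R_s(z)=s^{-2}R(sz)$.  The coefficients of the
classical saddle-point expansion, in logarithmic form, are defined by
the identity of formal power series
\begin{equation}\label{formal}
   \E e^{-R_s(X)}=\exp\Bigl(\,\sum_{k\ge1}c_ks^{2k}\Bigr),
\end{equation}
in which the expectation is taken term by term.  Odd powers are absent
because $R_{-s}(-z)=R_s(z)$.  Our main theorem says that this expansion
is valid when the dimension is proportional to the large parameter.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property.  If $S$
satisfies~\eqref{phase}, then $\abs{c_k}\le(C(d+k))^{k+1}$ for all
$k\ge1$.  Moreover, for every integer $m\ge1$ and real $n\ge C(d+m)$,
\[
  \int_{x\in\Reals^d,\,\abs x<1}e^{-nS(x)}\,dx
   =\Bigl(\frac{2\pi}n\Bigr)^{d/2}
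     \exp\biggl(\,\sum_{k=1}^{m-1}\frac{c_k}{n^k}+\delta\biggr),
  \qquad \abs\delta\le\frac{(C(d+m))^{m+1}}{n^m}.
\]
\end{thm}

If $n\ge2eCd$, the choice $m=\lfloor n/(2eC)\rfloor$ gives
$\abs\delta\le ne^{-n/(2eC)}$.  The range is optimal up to the constant:
for $R=0$ and $d\ge2n$, every $c_k$ vanishes but the integral is
exponentially smaller than $(2\pi/n)^{d/2}$.

For fixed $d$ the expansion is classical, see~\cite{PW}.  For
\emph{real} phases, Katsevich and Katsevich~\cite{KK} recently obtained
the logarithmic expansion to any fixed order in growing dimension, from
bounds on finitely many derivatives.  We show in Section~\ref{ss:main}
that no such hypothesis suffices for complex phases once $d$ is much
larger than $\sqrt{n\log n}$.  Isaev~\cite{Isaev} obtained cumulant
approximations for complex $f$ from sums of absolute values of mixed
differences, and Barvinok~\cite{Barvinok} proved that $\E e^{f(X)}\ne0$
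for suitable sums of Lipschitz functions of few coordinates.  These
conditions are tied to a coordinate system and do not follow
from~\eqref{phase}.  As far as we know, the best earlier range for complex
phases under coordinate-free hypotheses is $d^2=o(n)$~\cite{Katsevich}.

We give two applications.  The first is to the approximation of
Daniels~\cite{Daniels} for the density of a sum of random vectors.
Under regularity assumptions its relative error was bounded by
$O(d^3/n)$ in~\cite{TR} and by $O(d^2/n)$ in~\cite{Katsevich}.  For
log-concave distributions we find the true order, with no further
assumptions.  A random vector is \emph{isotropic} if it has mean zero
and identity covariance matrix.  Constants implied by $O(\cdot)$ are
absolute.

\begin{thm}\label{logconcave}
There is an absolute constant $C$ with the following property.  Let $p$
be a log-concave probability density on $\Reals^d$, let
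$\Lambda(\theta)=\log\int e^{\theta\cdot y}p(y)\,dy$, and suppose that
$\Lambda$ is finite near $\theta\in\Reals^d$.  Put
$a=\nabla\Lambda(\theta)$.  Then, for integers $n\ge Cd$,
\[
  p^{*n}(na)=\frac{e^{n(\Lambda(\theta)-\theta\cdot a)}}
       {\sqrt{(2\pi n)^d\det\nabla^2\Lambda(\theta)}}\,
   \exp\biggl(\frac\beta n+O\Bigl(\frac{d^{3/2}\log^2(2d)}{n^2}\Bigr)\biggr).
\]
Here
$\beta=\frac18\bigl(\E\abs Y^4-d(d+2)\bigr)-\frac18\Abs{\E\abs Y^2Y}^2
-\frac1{12}\E(Y\cdot Y')^3$, where $Y,Y'$ are independent copies of an
isotropic affine image of the distribution with density
$e^{\theta\cdot y-\Lambda(\theta)}p(y)$.  Moreover $\beta=O(d)$, so the
last factor is $1+O(d/n)$.
\end{thm}

For a product of exponential distributions $\beta=-d/12$, so the order
$d/n$ cannot be improved.  The proof uses results of
Klartag~\cite{Klartag} and, for the last sentence only, of Klartag and
Lehec~\cite{KL}.

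The second application is to enumeration.  Let $H(\ell,n)$ be the number
of $\ell\times n$ matrices with entries $\pm1$ and pairwise orthogonal
rows.  De~Launey and Levin~\cite{LL} found its asymptotic value when $n$
exceeds a large power of~$\ell$.  The best result known to us, due to
Davis~\cite{Davis}, needs $n$ to be at least of order~$\ell^3$, which is
where cancellation sets in.

\begin{thm}\label{hadamard}
There is an absolute constant $C$ such that, if $\ell\ge2$ and
$n\ge C\ell^2\log\ell$ is a multiple of~$4$, then
\[
  H(\ell,n)=\frac{2^{\ell n+(\ell-1)^2}}{(2\pi n)^{\ell(\ell-1)/4}}
   \exp\biggl(-\frac{\ell(\ell-1)(2\ell-1)}{24n}
        +O\Bigl(\frac{\ell^4}{n^2}\Bigr)\biggr).
\]
\end{thm}

Our basic step is a complex version of the Hamiltonian Monte Carlo
step~\cite{DKPR}.  For $f=0$ it is the rotation in the Maurey--Pisier
proof of Gaussian concentration~\cite{Pisier}.  The idea of studying a
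complex weight through a random motion in complex space goes back to
Parisi~\cite{Parisi}, and confinement of that motion to a strip appears
in~\cite{AGS}.  Passing from the absence of zeros to bounds on the
Taylor coefficients of a logarithm is a familiar device,
see~\cite{Barvinokbook}.

In Section~\ref{ss:global} we prove Theorem~\ref{global}, and in
Section~\ref{ss:main} we localise the argument to prove
Theorem~\ref{main}.  Section~\ref{ss:sums} specialises it to sums of
random vectors, and the two applications follow in
Sections~\ref{ss:logconcave} and~\ref{ss:hadamard}.

\section{Results}

Given a holomorphic function $f$, let $z_t=z_t(z,v)$ be the solution of
\[
   \ddot z_t=-z_t+\nabla f(z_t),\qquad z_0=z,\quad\dot z_0=v.
\]
It depends holomorphically on $(z,v)$ and satisfies
\begin{equation}\label{duhamel}
   z_t=z\cos t+v\sin t+\int_0^t\sin(t-u)\,\nabla f(z_u)\,du .
\end{equation}
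For $0\le t\le\pi/2$, the weight $\sin(t-u)$ is nonnegative with integral
$1-\cos t$.  In particular, if $\abs{\nabla f}\le L$ along the path then
\begin{equation}\label{forget}
   \abs{z_{\pi/2}(z,v)-v}\le L ,
\end{equation}
so the starting point is almost forgotten.  On the other hand, the
complex weight $e^f$ is preserved, apart from a boundary term.  Let
$\gamma$ be the distribution of~$X$.

\begin{lemma}\label{flow}
Let $B=\{x\in\Reals^d:\abs x\le\rho\}$.  Suppose that $f$ and $h$ are
holomorphic on an open set in which $z_t(x,v)$ exists and remains, for
all $x,v\in B$ and $0\le t\le\pi/2$.  Suppose also that
$\abs{\nabla f(x)}\le L$ and $\abs{h(z_t(x,v))e^{f(x)}}\le M$ for all such
$x,v,t$.  Then
\begin{multline*}
  \biggl|\int_{B\times B}\bigl(h(z_{\pi/2}(x,v))-h(x)\bigr)e^{f(x)}
      \,d\gamma(x)\,d\gamma(v)\biggr| \\
  \le\frac\pi2\Bigl(2+\frac L\rho\Bigr)M\gamma(B)\,e^{d-\rho^2/4}.
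\end{multline*}
\end{lemma}
\begin{proof}
The map $(z,v)\mapsto(z_t,\dot z_t)$ is the flow of the holomorphic
vector field $V(z,v)=(v,\nabla f(z)-z)$.  Hence $g_t(z,v)=h(z_t(z,v))$ is
holomorphic near $B\times B$ and $\partial_tg_t=V\cdot\nabla g_t$.  At real
points the holomorphic derivatives are ordinary partial derivatives.
The weight $w(x,v)=(2\pi)^{-d}e^{f(x)-\abs x^2/2-\abs v^2/2}$ satisfies
$V\cdot\nabla w=0$, and $\operatorname{div}V=0$, so
\[
    w\,\partial_tg_t=\operatorname{div}(wg_tV)\quad\text{on $B\times B$}.
\]
Apply the divergence theorem to this complex-valued field.  The normal
component of $V$ has modulus at most $\rho$ on $\partial B\times B$ and at
most $\rho+L$ on $B\times\partial B$.  Therefore
\[
  \biggl|\frac d{dt}\int_{B\times B}wg_t\biggr|
     \le(2\rho+L)M\gamma(B)\chi(\rho),
\]
where $\chi$ is the density of $\abs X$.  Using $y^a\le\Gamma(a+1)e^y$
with $y=\rho^2/4$ and $a=d/2$,
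\[
  \rho\chi(\rho)=\frac{2(\rho^2/2)^{d/2}e^{-\rho^2/2}}{\Gamma(d/2)}
    \le d\,2^{d/2}e^{-\rho^2/4}\le e^{d-\rho^2/4}.
\]
Integration over $t$ finishes the proof.
\end{proof}

\subsection{A Hoeffding bound for the logarithm}\label{ss:global}

\begin{proof}[Proof of Theorem~\ref{global}]
By intersecting $K$ with the open ball of radius $L+1$, we may assume it
is bounded.  Fix $0\le s<1$, so that $s\overline K$ is a compact subset
of~$K$, and let $z_t$ be the motion associated with~$sf$.  For
$z\in\Omega$, $v\in\Reals^d$ and $0\le t\le\pi/2$,
equation~\eqref{duhamel} gives
\[
  \Im z_t\in(\cos t)\,\Im z+(1-\cos t)\,s\overline K,
  \qquad \abs{z_t}\le\abs z+\abs v+L
\]
for as long as the solution exists.  It therefore stays in a compact
subset of $\Omega$ and exists up to time $\pi/2$.  Also
$z_{\pi/2}(z,v)-v$ lies in the compact set
$D=\{w:\abs w\le sL,\ \Im w\in s\overline K\}$.

For $h$ holomorphic on $\Omega$ and of at most linear growth, put
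\[
   \mu(h)=\E h(X)e^{sf(X)},\qquad Qh(z)=\E h(z_{\pi/2}(z,X)).
\]
Then $Qh$ is holomorphic on~$\Omega$.  In Lemma~\ref{flow} we can take $M$
to grow at most exponentially in~$\rho$, so letting $\rho\to\infty$ gives
\begin{equation}\label{invariant}
    \mu(Qh)=\mu(h).
\end{equation}

Let $\phi$ be the supremum of $\abs{\mu(h)}$ over holomorphic $h$ with
$\abs h\le1$ on~$\Omega$.  The functions $e^{i\xi\cdot z}$ with
$\xi\in\Reals^d$ are bounded on $\Omega$, so $\phi>0$ by the uniqueness
theorem for Fourier transforms.  By Montel's theorem and dominated
convergence, some $h$ attains the supremum.  If $h$ were not constant,
then $\abs h<1$ on $\Omega$ by the maximum principle, and so
\[
   \sup_\Omega\,\abs{Qh}\le\E\max_{w\in D}\,\abs{h(X+w)}<1 .
\]
With~\eqref{invariant} this would give $\phi<\phi$.  Thus $h$ is constant
and $\abs{\mu(1)}=\phi>0$.

By~\eqref{forget} and the convexity of $\Omega$, we have
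$\abs{Qf-\E f(X)}\le sL^2$ on~$\Omega$.  Consequently
\[
  \Bigl|\frac d{ds}\log\E e^{s(f(X)-\E f(X))}\Bigr|
   =\frac{\abs{\mu(Qf-\E f(X))}}{\abs{\mu(1)}}\le sL^2 .
\]
Integrate over $0\le s<1$.  The logarithm stays bounded, so by continuity
the expectation is nonzero at $s=1$ and satisfies the stated bound.
\end{proof}

To see that the hypothesis is sharp, take $d=1$, $K=(-1,1)$ and
$f(z)=N^2\log\cosh(z/N)+i\tau z/\sqrt N$ with $N$ large and $\tau$ real.
On $\Omega$ the derivative is bounded and
$\abs{\Im f'}\le N\tan(1/N)+\abs\tau/\sqrt N$, which tends to~1.
Substituting $x=\sqrt N\,u$ and using dominated convergence,
\[
  \sqrt{2\pi/N}\;\E e^{f(X)}\to\int_{-\infty}^\infty
        \cos(\tau u)\,e^{-u^4/12}\,du \qquad(N\to\infty).
\]
The limit is negative for some $\tau_0>0$, since otherwise $e^{-u^4/12}$
would be the characteristic function of a distribution with variance
zero.  As $\E e^{f(X)}$ is real, and positive at $\tau=0$, it vanishes for
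some $\tau\in(0,\tau_0)$ whenever $N$ is large.

\subsection{Proof of Theorem~\ref{main}}\label{ss:main}

We first need a version of the last argument for a truncated Gaussian
vector.

\begin{lemma}\label{local}
Let $\rho^2\ge100d$.  Suppose that $f$ is holomorphic with
$\abs{\nabla f(z)}\le\rho/100$ for $\abs z<3\rho$, and that $f(0)=0$.  Then
\[
   e^{-\rho^2/30}\le\Abs{\E\bigl(e^{f(X)};\,\abs X\le\rho\bigr)}
      \le e^{\rho^2/100}.
\]
\end{lemma}
\begin{proof}
The upper bound is clear.  Let $B$ be as in Lemma~\ref{flow} and let
$U=\{z\in\Complexes^d:\abs z<2\rho\}$.  By~\eqref{duhamel}, for $z\in U$ and
$v\in B$ the solution exists up to time $\pi/2$, with
$\abs{z_t}\le(\sqrt5+0.01)\rho$.  If also $z\in B$ then
$\abs{z_t}\le(\sqrt2+0.01)\rho$, so the path stays in~$U$.  For $h$
holomorphic on $U$, define
\[
  \mu(h)=\int_Bhe^f\,d\gamma,\qquad
  Qh(z)=\frac1{\gamma(B)}\int_Bh(z_{\pi/2}(z,v))\,d\gamma(v).
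\]
By~\eqref{forget}, $Qh$ is defined and holomorphic on~$U$.  Let $\phi$ be
the supremum of $\abs{\mu(h)}$ over those $h$ with $\abs h\le1$ on~$U$.

For such $h$, Lemma~\ref{flow} with $M=e^{\rho^2/100}$ gives
$\abs{\mu(h)-\mu(Qh)}\le4e^{-0.23\rho^2}$.  Cauchy's estimate gives
$\abs{\nabla h(z)}\le1/(0.99\rho)$ for $\abs z\le1.01\rho$.  Hence,
by~\eqref{forget}, $Qh$ differs by at most $\frac1{99}$ on $U$ from the
constant $\gamma(B)^{-1}\int_Bh\,d\gamma$, whose modulus is at most~1.  It
follows that
\[
    \phi\le\abs{\mu(1)}+\tfrac1{99}\phi+4e^{-0.23\rho^2}.
\]
Now take $h=e^{-f-\rho^2/50}$, which has modulus at most 1 on~$U$.  This
shows that $\phi\ge\gamma(B)e^{-\rho^2/50}$, and $\gamma(B)\ge0.99$ by
Markov's inequality.  As $\rho^2\ge100$,
\[
  \abs{\mu(1)}\ge0.98\,e^{-\rho^2/50}-4e^{-0.23\rho^2}\ge e^{-\rho^2/30}.
  \qedhere
\]
\end{proof}

Now let $S$ satisfy~\eqref{phase}.  The function $R_s(z)$, with $R_0=0$,
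is holomorphic in $(s,z)$ for $\abs{sz}<1$, and there
\begin{equation}\label{Rs}
    \abs{R_s(z)}\le\tfrac14\abs s\,\abs z^3.
\end{equation}
Define $G_\rho(s)=\E\bigl(e^{-R_s(X)};\,\abs X\le\rho\bigr)$ for complex
$\abs s<1/\rho$.

\begin{lemma}\label{series}
Let $\rho^2\ge100d$ and $\sigma=1/(1600\rho)$.  There is a holomorphic
function $F(s)=\sum_{j\ge1}F_js^j$ on $\abs s\le\sigma$ such that
\begin{itemize}\itemsep=0pt
\item[(a)] $\abs{G_\rho(s)}\ge e^{-\rho^2/30}$ and
   $\abs{e^{F(s)}/G_\rho(s)-1}\le2e^{-\rho^2/6}$ for $\abs s\le\sigma$;
\item[(b)] $\abs{F_j}\le\rho^2\sigma^{-j}$ for all $j$;
\item[(c)] $F$ agrees with $\sum_kc_ks^{2k}$ in all terms of degree at
   most $\rho^2/4$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\abs s\le\sigma$.  By~\eqref{Rs} we have $\abs{R_s(z)}\le\rho^2/100$
for $\abs z<4\rho$, and so $\abs{\nabla R_s(z)}\le\rho/100$ for
$\abs z<3\rho$.  Lemma~\ref{local} gives
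$e^{-\rho^2/30}\le\abs{G_\rho(s)}\le e^{\rho^2/100}$.

Write $e^{-R_s(x)}=\sum_ja_j(x)s^j$, where the $a_j$ are polynomials.
Cauchy's estimate on the circle $\abs s=1/(100\abs x)$ gives
$\abs{a_j(x)}\le(100\abs x)^je^{\abs x^2/400}$.  If $j\le\rho^2/4$ and
$\abs x>\rho$ then $(\abs x/\rho)^j\le e^{(\abs x^2-\rho^2)/8}$.  So, for
these~$j$, the numbers $\eta_j=\E(a_j(X);\,\abs X>\rho)$ satisfy
\begin{align*}
  \abs{\eta_j}\sigma^j&\le16^{-j}\E e^{\rho^2/400+(\abs X^2-\rho^2)/4}\\
    &=16^{-j}\,2^{d/2}e^{\rho^2/400-\rho^2/4}\le16^{-j}e^{-\rho^2/5}.
\end{align*}
The function $\widetilde G(s)=G_\rho(s)+\sum_{0\le j\le\rho^2/4}\eta_js^j$
agrees with the left side of~\eqref{formal} up to degree $\rho^2/4$, and
it is within $2e^{-\rho^2/5}$ of $G_\rho(s)$ for $\abs s\le\sigma$.  It
therefore has no zeros in this disk.  Let $F$ be its logarithm with
$F(0)=0$.  Then (a) and (c) hold.  Since $\Re F\le\rho^2/2$,
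Carath\'eodory's inequality $\abs{F_j}\sigma^j\le2\sup\Re F$ gives~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The numbers $c_k$ do not depend on $\rho$.  Taking $\rho^2=100(d+k)$ in
Lemma~\ref{series}(b,c), we find that
\begin{equation}\label{ckbound}
   \abs{c_k}\le(C_1(d+k))^{k+1},\qquad C_1=100\cdot1600^2.
\end{equation}

Next take $\rho=\sqrt n/3200$ and $s=n^{-1/2}=\sigma/2$.  If $C$ is large
enough then $\rho^2\ge400(d+m)$.  By a change of variable,
\[
  I:=\Bigl(\frac n{2\pi}\Bigr)^{d/2}\int_{\abs x<1}e^{-nS(x)}\,dx
     =\E\bigl(e^{-R_s(X)};\,\abs X<\sqrt n\,\bigr).
\]
For $\abs x<\sqrt n$ we have $\abs{R_s(x)}\le\abs x^2/4$, so
\[
  \abs{I-G_\rho(s)}\le e^{-\rho^2/8}\E e^{3\abs X^2/8}
     =2^de^{-\rho^2/8}\le e^{-\rho^2/10}.
\]
By Lemma~\ref{series}(a), $I=\exp\bigl(F(s)+O(e^{-\rho^2/15})\bigr)$.  Put
$k_1=\lfloor\rho^2/400\rfloor\ge m$.  Parts (b) and (c) show that
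$F(s)=\sum_{k\le k_1}c_kn^{-k}+O(\rho^24^{-k_1})$.  Hence
\[
   I=\exp\Bigl(\,\sum_{k\le k_1}c_kn^{-k}+O(e^{-\alpha n})\Bigr)
\]
for an absolute constant $\alpha>0$.

Let $b_k=(C_1(d+k))^{k+1}n^{-k}$.  Since $C_1/n=25/\rho^2$, for $k<k_1$ we
have
\[
   b_{k+1}/b_k\le eC_1(d+k+1)/n\le25e/200<\tfrac12 .
\]
By~\eqref{ckbound}, the formula in the theorem holds with
$\abs\delta\le2b_m+O(e^{-\alpha n})$.  Finally, as $(Cy/n)^y\ge e^{-n/(eC)}$
for all $y>0$,
\[
  (C(d+m))^{m+1}n^{-m}\ge n\bigl(C(m+1)/n\bigr)^{m+1}\ge ne^{-n/(eC)}.
\]
So each of the two error terms is at most half of the stated bound when
$C$ is large.
\end{proof}

The bound on the complex ball cannot be replaced by real smoothness.
Take $R(z)=\frac i4z_1\,z\cdot z$, for which $c_1=-(d+2)(d+4)/32$, and
suppose that $d=o(n)$ and $d^2/(n\log n)\to\infty$.  By
Theorem~\ref{main} with $m=2$, the ratio
$\eta=\int_{\abs x<1}e^{-nS}\big/\int_{\abs x<1}e^{-n\abs x^2/2}$ tends to
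zero faster than any power of~$n$.  Since $\abs{e^{nR}}=1$ at real points,
so does each fixed derivative of $\widetilde S-S$ on the real ball, where
\[
    \widetilde S=S-n^{-1}\log(1-\eta e^{nR}).
\]
Nevertheless $e^{-n\widetilde S}=e^{-nS}-\eta e^{-n\abs x^2/2}$ has integral
zero.

\subsection{Sums of independent random vectors}\label{ss:sums}

Let $Y$ be an isotropic random vector in $\Reals^d$ such that
\begin{equation}\label{subexp}
   \E e^{\abs{u\cdot Y}/b}\le2\quad\text{for all unit vectors $u\in\Reals^d$}.
\end{equation}
Let $\psi(z)=\E e^{iz\cdot Y}$, and let $\kappa_j$ be the symmetric tensor
of joint cumulants of order~$j$ of the coordinates of~$Y$.  For a tensor
$T$, write $\abs T$ for the Euclidean norm of its entries, $T[M]$ for its
inner product with~$M$, and $\tr T$ for its contraction on two indices.

A \emph{diagram} $\Gamma$ of order $k$ consists of integers
$j_1,\ldots,j_\nu\ge3$ with $\sum_l(j_l-2)=2k$, together with a perfect
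matching of the points of $\nu$ cells of sizes $j_1,\ldots,j_\nu$.  We
require the resulting multigraph on the cells to be connected.  Its
value $\val\Gamma$ is found by placing $\kappa_{j_l}$ on the $l$th cell and
contracting indices along the edges.  Note that $\nu\le2k$, that there
are $k+\nu\le3k$ edges, and that exactly $k+1$ of them lie outside any
spanning tree.  The number of diagrams of order $k$ is at most
$2^{2k}(6k)^{3k}\le(10k)^{3k}$.

\begin{lemma}\label{central}
There are $r\in(0,\frac12]$ and $C_b$, depending only on~$b$, such that for
$n\ge C_bd$ and $m=\lceil3\log n\rceil$,
\[
  \int_{\abs\theta<r}\psi(\theta)^n\,d\theta
   =\Bigl(\frac{2\pi}n\Bigr)^{d/2}
    \exp\biggl(\,\sum_{k=1}^{m-1}\frac{c_k}{n^k}+\delta\biggr),
   \qquad\abs\delta\le n^{-2},
\]
where
\begin{equation}\label{diagrams}
  c_k=\sum_{\Gamma\text{ of order }k}
      \frac{(-1)^{k+\nu}\val\Gamma}{\nu!\,j_1!\cdots j_\nu!}.
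\end{equation}
In particular,
\begin{equation}\label{c1}
  c_1=\tfrac18\tr\tr\kappa_4-\tfrac18\abs{\tr\kappa_3}^2
        -\tfrac1{12}\abs{\kappa_3}^2.
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{subexp} and the Cauchy--Schwarz inequality,
$\E e^{\abs{u\cdot Y}/(2b)}\le2$ for complex unit vectors~$u$.  So, for
$\abs z\le1/(4b)$, the function $\psi$ is holomorphic and
$\abs{\psi(z)-1+\frac12z\cdot z}$ is at most $\abs z^3$ times a constant
depending only on~$b$.  We can therefore choose $r=r(b)$ so that
$S=-\log\psi$ satisfies $\abs{S(z)-\frac12z\cdot z}\le\abs z^3/(4r)$ for
$\abs z<r$.  Apply Theorem~\ref{main} to $r^{-2}S(rz)$ with $nr^2$ in place
of~$n$.  This rescaling does not alter the terms $c_kn^{-k}$.  If $C_b$ is
large then $C(d+m)\le nr^2/e$, whence $\abs\delta\le ne^{-m}\le n^{-2}$.

Here $-R_s(X)=\sum_{j\ge3}i^js^{j-2}\kappa_j[X^{\otimes j}]/j!$, and the
logarithm of~\eqref{formal} is the sum over $\nu$ of the $\nu$th cumulant
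of this series divided by~$\nu!$.  By Isserlis' formula, a joint cumulant
of monomials in $X$ is a sum over connected matchings.  This
gives~\eqref{diagrams}.  For $k=1$ there are three matchings of one cell
of size~4, and fifteen of two cells of size~3, nine of which have loops.
\end{proof}

\subsection{Proof of Theorem~\ref{logconcave}}\label{ss:logconcave}

We collect the known facts that we need.

\begin{lemma}\label{known}
Let $Y$ be an isotropic log-concave random vector in $\Reals^d$.
\begin{itemize}\itemsep=0pt
\item[(a)] {\rm\cite[Section~5]{LV}} For each unit vector $u$, the density
  of $u\cdot Y$ is log-concave and at most~$1$.  Condition~\eqref{subexp}
  holds with an absolute constant~$b$.
\item[(b)] {\rm\cite{Klartag}} There is $P$ with $1\le P=O(\log(2d))$ such
  that $\Var g(Y)\le P\E\abs{\nabla g(Y)}^2$ for all real polynomials~$g$.
\item[(c)] {\rm\cite{KL}} We have $\Var\abs Y^2=O(d)$ and
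  $\sum_{i=1}^d\sup_g\,(\E Y_ig(Y))^2=O(d)$, where each supremum is over
  real polynomials with $\E\abs{\nabla g(Y)}^2\le1$.
\end{itemize}
\end{lemma}

For the next two lemmas, $Y$ and $P$ are as above.  Put
$\omega_j=(j-1)!\,P^{(j-2)/2}$, and let $\kappa_j(u)$ be the contraction of
one index of $\kappa_j$ with the vector~$u$.  The use of (b) in the next
proof follows an idea found, for example, in~\cite{LiLiu}.

\begin{lemma}\label{tensors}
For $j\ge2$ we have $\abs{\kappa_j(u)}\le\omega_j\abs u$, and hence
$\abs{\kappa_j}\le\omega_j\sqrt d$.  For $j\ge3$ we also have
$\abs{\tr\kappa_j}\le\omega_j\sqrt d$.
\end{lemma}
\begin{proof}
Let $\Lambda(z)=\log\E e^{z\cdot Y}$, and define symmetric tensors $A_j(y)$
by $e^{z\cdot y-\Lambda(z)}=\sum_jA_j(y)[z^{\otimes j}]/j!$.  Then
$A_1(y)=y$ and $\E A_j(Y)=0$ for $j\ge1$.  If $M$ is a real symmetric
tensor of order $j$ with slices $M_1,\ldots,M_d$, then
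$\partial_{y_i}A_j(y)[M]=jA_{j-1}(y)[M_i]$.  By Lemma~\ref{known}(b) and
induction,
\[
   \E A_j(Y)[M]^2\le j!^2P^{j-1}\abs M^2=\omega_{j+1}^2\abs M^2
   \qquad(j\ge1).
\]
Expanding $\nabla\Lambda(z)=\E Ye^{z\cdot Y-\Lambda(z)}$ gives
$\kappa_{j+1}(u)[M]=\E(u\cdot Y)A_j(Y)[M]$, and the first claim follows by
the Cauchy--Schwarz inequality.

Similarly, expanding
$\Delta\Lambda=\E\abs Y^2e^{z\cdot Y-\Lambda}-\nabla\Lambda\cdot\nabla\Lambda$
gives, for $j\ge1$,
\begin{align*}
 (\tr\kappa_{j+2})[M]={}&\E(\abs Y^2-d)A_j(Y)[M]\\
  &-\sum_{l=1}^{j-1}\binom jl\sum_{i=1}^d
    \bigl(\kappa_{l+1}(e_i)\otimes\kappa_{j-l+1}(e_i)\bigr)[M].
\end{align*}
Since $\Var\abs Y^2\le4Pd$, the first term has modulus at most
$2\,j!\,P^{j/2}\sqrt d\,\abs M$.  The sum of tensors over $i$ is obtained by
applying the map $u\mapsto\kappa_{j-l+1}(u)$ to one index of
$\kappa_{l+1}$, so it has norm at most
$\omega_{l+1}\omega_{j-l+1}\sqrt d$.  Altogether
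$\abs{\tr\kappa_{j+2}}\le(j+1)\,j!\,P^{j/2}\sqrt d=\omega_{j+2}\sqrt d$.
\end{proof}

\begin{lemma}\label{cklog}
For $k\ge1$ we have $\abs{c_k}\le\sqrt d\,\bigl(1000k^3P\sqrt d\,\bigr)^k$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a diagram of order~$k$.  Since
$\prod_l\omega_{j_l}\le P^k\prod_lj_l!$, it is enough
by~\eqref{diagrams} to show that
$\abs{\val\Gamma}\le d^{(k+1)/2}\prod_l\omega_{j_l}$.  Choose a rooted
spanning tree and contract along its edges, starting at the root.  By
Lemma~\ref{tensors}, attaching a cell of size $j$ multiplies the norm of
the current tensor by at most~$\omega_j$.

If $\Gamma$ has a loop, take its cell as the root and start with
$\tr\kappa_j$, of norm at most $\omega_j\sqrt d$.  When the tree is
complete, $k$ edges remain.  Contracting them amounts to an inner product
with a tensor product of $k$ identity matrices, which has norm $d^{k/2}$.

If $\Gamma$ has no loop, then $\nu\ge2$.  Start with the tensor
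$\kappa_j$ at any root, and attach every cell except one non-root leaf,
of size $j'\ge3$ say.  What remains is an inner product with the tensor
product of $\kappa_{j'}$ and $k+1-(j'-1)\le k-1$ identity matrices.  This
has norm at most $\omega_{j'}d^{k/2}$, which again gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{logconcave}]
The density $e^{\theta\cdot y-\Lambda(\theta)}p(y)$ is log-concave with mean
$a$ and covariance matrix $\nabla^2\Lambda(\theta)$.  Its $n$-fold
convolution at $na$ equals
$e^{n(\theta\cdot a-\Lambda(\theta))}p^{*n}(na)$.  After an affine change of
variables we may thus assume that $p$ is the density of~$Y$, and we must
estimate $p^{*n}(0)=(2\pi)^{-d}\int\psi^n$.

Apply Lemma~\ref{central}.  By~\eqref{c1}, $c_1=\beta$.  As $d\le n$, we have
$P\sqrt d/n=O(n^{-1/2}\log n)$.  So, if $C$ is large, the bounds on
$\abs{c_k}n^{-k}$ from Lemma~\ref{cklog} decrease by a factor of at least 2
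at each step while $k<m$.  Hence
\begin{equation}\label{inner}
  \int_{\abs\xi<r}\psi(\xi)^n\,d\xi=\Bigl(\frac{2\pi}n\Bigr)^{d/2}
    \exp\Bigl(\frac\beta n+O\Bigl(\frac{d^{3/2}P^2}{n^2}\Bigr)\Bigr),
\end{equation}
and the exponent here is $O(\log n)$.

Now let $\xi=tu$ with $\abs u=1$ and $t\ge r$.  The density of $u\cdot Y$
is unimodal and at most~1, so it has total variation at most 2 and
$\abs{\psi(\xi)}\le2/t$.  Also
$1-\abs{\psi(\xi)}=\E(1-\cos(t\,u\cdot Y-\varphi))$ for some
real~$\varphi$.  The set of $y\in[-2,2]$ for which $ty-\varphi$ is within
$\eps$ of $2\pi\mathbb Z$ has measure at most $\eps(2+4/r)$.  Choose $\eps$
to make this bound equal to~$\frac14$.  Since $\abs{u\cdot Y}\le2$ with
probability at least~$\frac34$, we get
$\abs{\psi(\xi)}\le q:=\frac12(1+\cos\eps)<1$.  The unit ball has volume at
most $(2\pi e/d)^{d/2}$, so
\begin{align*}
  \int_{\abs\xi\ge r}\abs{\psi(\xi)}^n\,d\xi
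   &\le q^{n-2d}\int\min\{1,2/\abs\xi\}^{2d}\,d\xi\\
   &\le2q^{n-2d}\Bigl(\frac{4en}d\Bigr)^{d/2}\Bigl(\frac{2\pi}n\Bigr)^{d/2}.
\end{align*}
If $n\ge Cd$ with $C$ large, this is smaller than~\eqref{inner} by a factor
exponentially small in~$n$.  That justifies the Fourier inversion and
proves the formula.

It remains to show that $\beta=O(d)$.  We have
$\tr\tr\kappa_4=\Var\abs Y^2-2d$, and Bessel's inequality gives
$\abs{\tr\kappa_3}^2\le\Var\abs Y^2$.  For a symmetric matrix $M$, the
polynomial $g(y)=y\cdot My$ satisfies $\kappa_3(e_i)[M]=\E Y_ig(Y)$ and
$\E\abs{\nabla g(Y)}^2=4\abs M^2$.  By Lemma~\ref{known}(c), all three terms
of~\eqref{c1} are therefore~$O(d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{hadamard}}\label{ss:hadamard}

Let $x$ be uniform on $\{-1,1\}^\ell$, let $d=\binom\ell2$, and let
$Y=(x_ax_b)_{a<b}$.  This vector is isotropic.  Bonami's inequality
$\|u\cdot Y\|_p\le(p-1)\abs u$ for $p\ge2$, see~\cite[Ch.~9]{ODonnell},
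gives~\eqref{subexp} with an absolute constant.  Let $r$ be as in
Lemma~\ref{central}.  A matrix has orthogonal rows exactly when the
vectors $Y$ of its columns sum to zero, so
\begin{equation}\label{fourier}
   H(\ell,n)=2^{\ell n}(2\pi)^{-d}
      \int_{(\Reals/2\pi\mathbb Z)^d}\psi(\xi)^n\,d\xi .
\end{equation}

\begin{lemma}\label{ckhad}
We have $c_1=-\ell(\ell-1)(2\ell-1)/24$, and there is an absolute constant
$C_2$ such that $\abs{c_k}\le\ell^2(C_2k^9\ell)^k$ for $k\ge1$.
\end{lemma}
\begin{proof}
An entry of $\kappa_j$ is indexed by $j$ pairs, which form a multigraph on
some of the symbols $1,\ldots,\ell$.  By independence the entry vanishes
unless this multigraph is connected.  By the symmetry $x_a\mapsto-x_a$ it
vanishes unless all degrees are even.  In particular $\tr\kappa_3=0$, and
the nonzero entries of $\kappa_3$ correspond to triangles and equal~1, so
$\abs{\kappa_3}^2=6\binom\ell3$.  Since $\abs Y$ is constant,
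$\tr\tr\kappa_4=-2d$.  Now~\eqref{c1} gives~$c_1$.

The value of a diagram $\Gamma$ of order $k$ is a sum over labellings of
its edges by pairs.  Consider a labelling whose contribution is nonzero,
and let $J$ be the set of symbols it uses.  The labels form a connected
graph on~$J$, because they do so at each cell and $\Gamma$ is connected.
For $a\in J$, the edges whose label contains $a$ form a subgraph
$\Gamma_a$ with all degrees even.  It belongs to the binary cycle space of
$\Gamma$, which has dimension $k+1$.  If $\sum_{a\in J'}\Gamma_a=0$, then no
label has exactly one symbol in~$J'$, so $J'$ is empty or equal to~$J$.
Hence $\abs J-1\le k+1$.

It follows that at most $\ell^{k+2}\binom{k+2}2^{3k}$ labellings contribute.
By the formula for cumulants in terms of moments, each entry of
$\kappa_j$ is bounded by the number of ordered partitions of a $j$-set,
which is at most $j^j\le e^jj!$.  So~\eqref{diagrams} gives
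$\abs{c_k}\le(10k)^{3k}e^{6k}(3k^2)^{3k}\ell^{k+2}$.
\end{proof}

Following~\cite{LL}, tile the torus by the cubes
$\frac\pi2w+[-\frac\pi4,\frac\pi4]^d$ with $w\in\{0,1,2,3\}^d$.  Call $w$
\emph{even} if the degree $\sum_{b\ne a}w_{ab}$ is even for every~$a$,
where $w_{ba}=w_{ab}$.  There are $4^d/2^{\ell-1}=2^{(\ell-1)^2}$ even
vectors.  For these, $e^{i\pi w\cdot Y/2}=\prod_{a<b}(ix_ax_b)^{w_{ab}}$ is
a constant fourth root of unity.  As $4$ divides~$n$,
\begin{equation}\label{periodic}
    \psi(\tfrac\pi2w+\theta)^n=\psi(\theta)^n\quad\text{for even $w$}.
\end{equation}

\begin{lemma}\label{minor}
There is an absolute constant $q<1$ such that
$\abs{\psi(\frac\pi2w+\theta)}\le q$ for all
$\theta\in[-\frac\pi4,\frac\pi4]^d$, unless $w$ is even and $\abs\theta<r$.
\end{lemma}
\begin{proof}
Suppose that $b$ has odd degree in $w$.  Averaging first over $x_b$,
\[
  \abs{\psi(\tfrac\pi2w+\theta)}^2
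   \le\E\sin^2\Bigl(\,\sum_{a\ne b}\theta_{ab}x_a\Bigr)
   =\tfrac12-\tfrac12\prod_{a\ne b}\cos2\theta_{ab}\le\tfrac12 .
\]
By~\eqref{periodic}, it remains to consider $w=0$ and $\abs\theta\ge r$.
Split the symbols into sets $A,B$ so that the numbers
$\tau_b=\sum_{a\in A}\theta_{ab}^2$ satisfy $\sum_{b\in B}\tau_b\ge r^2/2$;
a random split shows that this is possible.  Let $x'$ be an independent
copy of~$x$, and put $U_b=\sum_{a\in A}\theta_{ab}(x_a-x'_a)$ and
$W=\sum_{b\in B}\sin^2U_b$.  The Cauchy--Schwarz inequality gives
\[
  \abs{\psi(\theta)}^2
   \le\E\Abs{\E\bigl(e^{i\theta\cdot Y}\mid(x_b)_{b\in B}\bigr)}^2
   \le\E\prod_{b\in B}\abs{\cos U_b}\le\E e^{-W/2}.
\]
Now
\[
  \E\sin^2U_b=\tfrac12-\tfrac12\prod_{a\in A}\cos^22\theta_{ab}
    \ge\tfrac12(1-e^{-4\tau_b})\ge\tfrac14\min\{1,\tau_b\},
\]
while $\E\sin^4U_b\le\min\{1,12\tau_b^2\}$.  Thus $\E W\ge r^2/8$, and
$(\E W^2)^{1/2}\le16\E W$ by Minkowski's inequality.  By the
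Paley--Zygmund inequality, $W\ge r^2/16$ with probability at least
$2^{-10}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hadamard}]
Since $\ell/n\le n^{-1/2}$, Lemma~\ref{ckhad} shows that
$\sum_{2\le k<m}\abs{c_k}n^{-k}=O(\ell^4/n^2)$ for $m=\lceil3\log n\rceil$.
Combining~\eqref{fourier} and~\eqref{periodic} with Lemmas~\ref{central}
and~\ref{minor},
\[
  2^{-\ell n}H(\ell,n)=2^{(\ell-1)^2}(2\pi n)^{-d/2}
     e^{c_1/n+O(\ell^4/n^2)}+O(q^n).
\]
The first term has modulus at least $e^{-O(\ell^2\log n)}$.  This exceeds
$q^{n/2}$ when $n\ge C\ell^2\log\ell$ and $C$ is large, so the second term
is absorbed in the error of the first.
\end{proof}

\subsection{Conclusions}

Some questions remain.  The logarithm in the hypothesis of
Theorem~\ref{hadamard} is needed only in the last step, where the
integrand far from the saddle points is bounded by its maximum.  A
better estimate there might give an asymptotic formula for all
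$n\ge C\ell^2$.

Lemma~\ref{ckhad} suggests more, since the expansion parameter it
reveals is $\ell/n$ and not $\ell^2/n$.  To exploit this one would need
an analogue of Theorem~\ref{main} in which the Euclidean ball is replaced
by a ball in the operator norm.  Theorem~\ref{global} holds for every
convex set~$K$, but in Lemma~\ref{local} we compared the boundary term
with a lower bound for the whole integral, and that comparison depends
on the shape of the region.  We do not know for which convex regions the
truncation can be justified.

\begin{thebibliography}{99}
\itemsep=0pt

\bibitem{AGS}
G.~Aarts, P.~Giudice and E.~Seiler, Localised distributions and criteria
for correctness in complex Langevin dynamics, \textit{Ann. Physics}
\textbf{337} (2013) 238--260.

\bibitem{Barvinokbook}
A.~Barvinok, \textit{Combinatorics and Complexity of Partition
Functions}, Springer, 2016.

\bibitem{Barvinok}
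A.~Barvinok, On the zeros of partition functions with multi-spin
interactions, arXiv:2406.04179.

\bibitem{Daniels}
H.\,E.~Daniels, Saddlepoint approximations in statistics, \textit{Ann.
Math. Statist.} \textbf{25} (1954) 631--650.

\bibitem{Davis}
D.~Davis, Counting partial Hadamard matrices in the cubic regime,
preprint, 2026.

\bibitem{DKPR}
S.~Duane, A.\,D.~Kennedy, B.\,J.~Pendleton and D.~Roweth, Hybrid Monte
Carlo, \textit{Phys. Lett. B} \textbf{195} (1987) 216--222.

\bibitem{Hoeffding}
W.~Hoeffding, Probability inequalities for sums of bounded random
variables, \textit{J. Amer. Statist. Assoc.} \textbf{58} (1963) 13--30.

\bibitem{Isaev}
M.~Isaev, A tail bound for cumulant series for complex functions of
independent random variables, arXiv:2508.16952.

\bibitem{IM1}
M.~Isaev and B.\,D.~McKay, On a bound of Hoeffding in the complex case,
arXiv:1603.00613.

\bibitem{IM2}
M.~Isaev and B.\,D.~McKay, Complex martingales and asymptotic
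enumeration, \textit{Random Structures Algorithms} \textbf{52} (2018)
617--661; arXiv:1604.08305.

\bibitem{Katsevich}
A.~Katsevich, Saddle point approximation and central limit theorem for
densities in high dimensions, preprint, 2025.

\bibitem{KK}
A.~Katsevich and A.~Katsevich, High-dimensional Laplace asymptotics up
to the concentration threshold, arXiv:2602.23151.

\bibitem{Klartag}
B.~Klartag, Logarithmic bounds for isoperimetry and slices of convex
sets, \textit{Ars Inven. Anal.} (2023), Paper~4.

\bibitem{KL}
B.~Klartag and J.~Lehec, Thin-shell bounds via parallel coupling,
arXiv:2507.15495.

\bibitem{LL}
W.~de Launey and D.\,A.~Levin, A Fourier-analytic approach to counting
partial Hadamard matrices, \textit{Cryptogr. Commun.} \textbf{2} (2010)
307--334.

\bibitem{LiLiu}
A.~Liu and J.~Li, Clustering mixtures with almost optimal separation in
polynomial time, \textit{Proc. 54th ACM Symposium on Theory of
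Computing}, 2022.

\bibitem{LV}
L.~Lov\'asz and S.~Vempala, The geometry of logconcave functions and
sampling algorithms, \textit{Random Structures Algorithms} \textbf{30}
(2007) 307--358.

\bibitem{ODonnell}
R.~O'Donnell, \textit{Analysis of Boolean Functions}, Cambridge
University Press, 2014.

\bibitem{Parisi}
G.~Parisi, On complex probabilities, \textit{Phys. Lett. B}
\textbf{131} (1983) 393--395.

\bibitem{PW}
R.~Pemantle and M.~Wilson, Asymptotic expansions of oscillatory
integrals with complex phase, arXiv:0903.3585.

\bibitem{Pisier}
G.~Pisier, Probabilistic methods in the geometry of Banach spaces,
\textit{Lecture Notes in Math.} \textbf{1206}, Springer, 1986, 167--241.

\bibitem{TR}
Y.~Tang and N.~Reid, Laplace and saddlepoint approximations in high
dimensions, \textit{Bernoulli} \textbf{31} (2025).

\end{thebibliography}

\end{document}
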